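\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator\poly{poly}
\DeclareMathOperator\dist{dist}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A polynomial Arveson--Douglas bound in fixed dimension, with application to M\"oller--Stetter operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplication by the variables modulo a homogeneous matrix polynomial, written in orthonormal bases for the Bombieri--Weyl inner product, gives a tuple of matrices in each degree $k$. For a regular matrix polynomial in two variables, these tuples include a linearization and its successive duals. We prove that in $n$ variables the operators commute with their adjoints up to $(r+d)^{c_n}/k$, where $r$ is the number of rows, $d$ bounds the degree, and $c_n$ depends only on $n$. Nothing is assumed about the coefficients or the singularities. For fixed $n$, this replaces the module-dependent constant of the recently proved Arveson--Douglas theorem by a polynomial. Moreover, from a polynomially large degree on, each duality step is a null space computation with condition number less than $2$.

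Both results follow from a localization theorem. In fixed dimension, the projection of the Fock space onto the closure of any polynomial ideal decays exponentially off the diagonal, on a length scale that is polynomial in the degree of the generators. We also show that $c_n$ must grow at least exponentially with $n$.
\end{abstract}

\section{Introduction}
A regular matrix polynomial $A(\lambda,\mu)$ can be linearized by multiplying by $\lambda$ and $\mu$ modulo its columns. Poloni \cite{Pol11} introduced this projective form of the M\"oller--Stetter construction, and bounded the eigenvalue condition numbers of the resulting pencil when the quotient space is given an orthonormal basis. The construction makes sense in any number of variables, for rectangular $A$, and in every degree $k$. We ask whether orthonormal bases are enough to make it well behaved, whatever the coefficients are, and how large $k$ has to be. Three lines of earlier work bear on this question.
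\begin{description}
\item[Dual pencils] \cite{Pol11,NofP15} A left dual of $\mu L_0-\lambda L_1$ is a pencil $\mu M_0-\lambda M_1$ with $M_1L_0=M_0L_1$ and $[M_0\ M_1]$ of full row rank. It is found by a null space computation. In two variables, raising $k$ by one amounts to taking a left dual.
\item[Normal form methods] \cite{BatDD14,TelMV18} For polynomial systems, one computes the null spaces of Macaulay matrices, possibly one degree at a time, and reads the multiplication operators from them. Each step needs a rank decision, whose reliability depends on a gap between singular values. The eigenvalues of the resulting matrices can be much worse conditioned than the roots \cite{GraT24}.
\item[Essential normality] \cite{Arv05,Dou06} Arveson and Douglas conjectured that, for the Bombieri--Weyl inner product, the commutators of the multiplication operators with their adjoints tend to zero as $k\to\infty$, with a prescribed Schatten summability. After many special cases \cite{GuoW08,Sha11,EngE15}, the conjecture was proved in 2026 by Bruce and Dor-On \cite{BruD26} and by Ding, Fang and Tang \cite{DinFT26a}. The latter authors give an estimate in each degree, with a constant depending on the module, and also treat nonhomogeneous modules \cite{DinFT26b}. We know of no earlier polynomial bound on this constant for general modules.
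\end{description}

In a computation, this constant is the degree at which the estimate starts to say something, so it determines the size of the matrices. Our first result, Theorem~\ref{thm:main}, bounds it by a polynomial in the number of rows and the degree of $A$, for each fixed number of variables and uniformly in the coefficients. Nearly normal operators, and rank decisions with a fixed gap, are therefore reached with matrices of polynomial size. The restriction to a fixed number of variables is necessary (Section~\ref{sec:examples}). We do not compute the exponent, and we do not bound the condition numbers of individual eigenvalues.

Our second result, Theorem~\ref{thm:loc}, implies the first and also covers nonhomogeneous ideals. It says that, in fixed dimension, the orthogonal projection onto an ideal is exponentially localized on a polynomial length scale. The proof starts from a division theorem whose constants are exponentially large. We then show that, around any point, there is a thick spherical shell on which the ideal looks like a cylinder over a hyperplane section. Induction on the number of variables gives exponential decay across this shell, and the decay absorbs the division constants.

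Several ideas are borrowed. The gluing in Lemma~\ref{lem:ball} follows H\"ormander \cite[Section~7.6]{Hor90}. Approximate translation invariance is the guiding idea of the stratifications in \cite{Hal14}. Lemma~\ref{lem:extend} is in the spirit of \cite{Yom08,BinN19}, and the final iteration is modelled on multiscale analysis \cite{FroS83}. We do not use the Arveson--Douglas theorem itself.

\section{Basics}
Let $S=\CC[z_1,\dots,z_n]$. We write $C$ for constants depending only on $n$, and $\poly(a,b,\dots)$ for a quantity bounded by $(2+a+b+\cdots)^C$. \emph{These bounds never depend on the coefficients of a polynomial.}

For a holomorphic function $f$, we denote by $f_j$ the term of degree $j$ of its Taylor series at $0$, and by $f_{\le K}$ the sum of the terms of degree at most $K$. For a submodule $M\subseteq S^r$, $M_{\le K}$ is the space of its elements of degree at most $K$, and $M\OO(\Omega)$ is the set of their combinations with coefficients holomorphic on $\Omega$. We write $B(x,\rho)$ for open balls, and $B_\rho=B(0,\rho)$.

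Set $\abs{f}_*(z)=\abs{f(z)}e^{-\abs z^2/2}$. The \emph{Fock space} $\mathcal F$ consists of the entire functions with
\[
 \norm f^2=\pi^{-n}\int_{\CC^n}\abs f_*^2<\infty .
\]
Monomials are orthogonal, $\norm{z^\alpha}^2=\alpha!$, and $\partial_i$ is adjoint to $z_i$. On forms of degree $k$, this inner product is $k!$ times the Bombieri--Weyl one. The unit vectors $e_y(z)=e^{\ip zy-\abs y^2/2}$ satisfy $\abs{\ip f{e_y}}=\abs f_*(y)$. The operator
\[
 (W_xf)(z)=f(x+z)e^{-\ip zx-\abs x^2/2}
\]
is unitary, and $\abs{W_xf}_*(z)=\abs f_*(x+z)$.

For a form $q$ of degree $j$, integration in polar coordinates gives
\begin{equation}\label{eq:sphere}
 \norm q^2\le (j+n)^{n-1}j!\,\rho^{-2j}\max_{\abs z=\rho}\abs{q(z)}^2 .
\end{equation}
With Cauchy's and Stirling's inequalities, this yields for $K\ge C$
\begin{equation}\label{eq:jets}
 \norm{f_K}\le K^n\max_{\abs z=\sqrt K}\abs f_*,\qquad
 \norm{f_{\le K}}\le K^n\max_{\abs z\le\sqrt K}\abs f_* .
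\end{equation}
For a polynomial $h$ of degree at most $K$, we have
\begin{equation}\label{eq:tail}
 \abs{h(z)}^2\le\norm h^2\sum_{j\le K}\frac{\abs z^{2j}}{j!},\qquad\text{and}\qquad
 \abs h_*(z)\le e^{-\abs z^2/8}\norm h\quad\text{if }\abs z^2\ge4K;
\end{equation}
the second inequality holds because the sum is at most $2^Ke^{\abs z^2/2}$.

Modules can be turned into ideals at the price of two variables $a,b$. The map
\begin{equation}\label{eq:encode}
 \iota(f^{(1)},\dots,f^{(r)})=\sum_{l=1}^r f^{(l)}\frac{a^{l-1}b^{r-l}}{\sqrt{(l-1)!\,(r-l)!}}
\end{equation}
is an isometry from $S^r$ into $S[a,b]$ that commutes with $z_i$ and $\partial_i$. If $M$ is generated in degree at most $d$, then the orthogonal sum $I_M=\iota M\oplus(a,b)^r$ is an ideal generated in degree at most $d+r$.

We use the following classical results.
\begin{description}
\item[Degree bounds] \cite{Her26,MayM82,Dub90} The kernel of an $r\times r'$ matrix over $S$ of degree at most $d$ is generated in degree $\poly(r,r',d)$. If $I$ is generated by polynomials $p_i$ of degree at most $d$, then its reduced Gr\"obner bases have degree $\poly(d)$, and each $q\in I$ equals $\sum g_ip_i$ with $\deg g_i\le\deg q+\poly(d)$.
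\item[Hilbert functions] \cite[Sections~4.2--4.3]{BruH98} The Hilbert function $H$ of the quotient by a homogeneous ideal satisfies Macaulay's bound $H(k+1)\le H(k)^{\langle k\rangle}$. If equality holds at $k=m$ and the ideal is generated in degree at most $m$, then equality holds for all $k\ge m$ (Gotzmann). The Hilbert polynomial has the form $\sum_{i=1}^{\nu}\binom{k+a_i-i+1}{a_i}$ with $a_1\ge\dots\ge a_\nu\ge0$, and its values attain Macaulay's bound for $k\ge\nu$.
\item[Complex analysis] \cite[Chapters~4, 6, 7]{Hor90} If $\Omega$ is a ball or $\CC^n$, then $M\OO(\Omega)$ is closed under locally uniform convergence. For a polynomial matrix $D$, the holomorphic solutions of $Dc=0$ on $\Omega$ lie in $(\ker D)\OO(\Omega)$. On a ball of radius at most $1$, a $\bar\partial$-closed $(0,j)$-form $\omega\in L^2$, $j\ge1$, equals $\bar\partial u$ with $\norm u_{L^2}\le C\norm\omega_{L^2}$.
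\item[Quantifier elimination] \cite[Chapters~11, 14]{BasPR06} A semialgebraic set has \emph{complexity} at most $\Delta$ if it is described by sign conditions on at most $\Delta$ real polynomials of degree at most $\Delta$. A first-order formula with at most $C$ free and quantified variables, built from such polynomials, defines a set of complexity $\poly(\Delta)$.
\end{description}
The complexity of a real function is that of its graph. For complex or matrix-valued functions we consider the real and imaginary parts of each entry.

\section{M\"oller--Stetter operators and duality}
Let $A(z)$ have $r$ rows and any number of columns, each column being homogeneous of degree at most $d$, where $d\ge1$. Let $M\subseteq S^r$ be the module generated by the columns, and $M_k$ its part of degree $k$. We identify the quotient in degree $k$ with the orthogonal complement $Q_k$ of $M_k$ among the forms of degree $k$. The \emph{orthogonal M\"oller--Stetter operators} are the matrices $T^{(k)}_1,\dots,T_n^{(k)}$ of multiplication by $z_1,\dots,z_n$ from $Q_k$ to $Q_{k+1}$, in Bombieri--Weyl orthonormal bases.

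Let $P$ and $Q=1-P$ be the orthogonal projections onto $\bigoplus M_k$ and $\bigoplus Q_k$. The second space is invariant under each $\partial_i$. After rescaling the bases to be orthonormal in the Fock norm, we have
\begin{equation}\label{eq:T}
 T_i^{(k)}=\frac{Qz_i|_{Q_k}}{\sqrt{k+1}},\qquad T_i^{(k)*}=\frac{\partial_i|_{Q_{k+1}}}{\sqrt{k+1}} .
\end{equation}
Consecutive tuples satisfy the duality relation
\[
 T_i^{(k)}T_j^{(k-1)}=T_j^{(k)}T_i^{(k-1)},\qquad \sum_i T_i^{(k)}T_i^{(k)*}=I .
\]
For $n=2$ and $A$ regular of degree $d$, the pair $T^{(d-1)}$ is the linearization of \cite{Pol11}, with binomial weights in its QR factorization. The later pairs are its successive left duals.

In general, define on $Q_k^n$ the \emph{duality matrix}
\[
 G_k:(v_i)_i\longmapsto\bigl(T_i^{(k-1)*}v_j-T_j^{(k-1)*}v_i\bigr)_{i<j}.
\]
Its kernel consists of the gradients $\nabla q$ of the forms $q$ of degree $k+1$ with all $\partial_iq\in Q_k$. For $k\ge d$ we have $M_{k+1}=\sum z_iM_k$, so these forms are exactly those in $Q_{k+1}$. Hence the columns of $[T_1^{(k)}\ \cdots\ T_n^{(k)}]^*$ are an orthonormal basis of $\ker G_k$. Each tuple thus follows from the previous one by a null space computation, without returning to $A$.

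\begin{theorem}\label{thm:main}
For each $n\ge2$ there is a constant $c_n$ such that, for every $A$ as above and $L=(r+d)^{c_n}$, the following hold.
\begin{enumerate}
\item\label{it:comm} For all $k\ge1$ and all $i,j$,
\[
 \bigl\lVert T_i^{(k)*}T_j^{(k)}-T_j^{(k-1)}T_i^{(k-1)*}\bigr\rVert\le\frac Lk .
\]
\item\label{it:gap} For all $k\ge d$, every nonzero singular value $\sigma$ of $G_k$ satisfies $\abs{\sigma^2-1}\le L/k$.
\end{enumerate}
\end{theorem}

When $\dim Q_k$ is constant, as it is for a regular matrix polynomial in two variables, a trace computation is enough to prove such estimates. Indeed, in the Frobenius norm,
\[
 \sum_i\norm{Pz_i|_{Q_k}}_F^2=(k+n)\dim Q_k-(k+1)\dim Q_{k+1}.
\]
The theorem is about the remaining cases, such as square matrix polynomials in three or more variables, where this quantity is unbounded in $k$.

We derive Theorem~\ref{thm:main} from a statement on ideals. For an ideal $I\subseteq S$, let $P_I$ be the orthogonal projection onto the closed subspace $\mathcal F\cap I\OO(\CC^n)$. We shall see that this subspace is the closure of $I$.

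\begin{theorem}[Localization]\label{thm:loc}
Let $I\subseteq S$ be any ideal generated in degree at most $d$. There is $L\le\poly(d)$ such that
\[
 \abs{\ip{P_Ie_y}{e_x}}\le e^{1-\abs{x-y}/L}\qquad\text{for all }x,y\in\CC^n .
\]
\end{theorem}

The next two sections provide the tools. Theorem~\ref{thm:loc} is proved in Section~\ref{sec:loc}, and Theorem~\ref{thm:main} in Section~\ref{sec:cond}.

\section{Constructing truncations}
A Taylor polynomial of a function in $I\OO$ need not belong to $I$. In this section we correct it by a few terms of higher degree and controlled size.

We start with a division on very small balls. As with the permuted graph bases of \cite{MehP12,Pol11}, we look for an identity block in a basis matrix. Here we also scale the variables, so that all other entries become small.

\begin{lemma}[Local division]\label{lem:local}
Let $M\subseteq S^r$ be generated in degree at most $d$. There are integers $m\ge d$ and $N$, bounded by $\poly(r,d)$ and depending only on $n,r,d$, with the following property. Let the columns of $D$ be an orthonormal basis of $M_{\le m}$. If $\abs x\le1$, $0<\rho\le1$, and $f\in M\OO(B(x,\rho))$ is bounded, then $f=Dg$ on $B(x,2^{-N}\rho)$, with $g$ holomorphic and $\sup\abs g\le(2/\rho)^N\sup\abs f$.
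\end{lemma}
\begin{proof}
First let $M=I$ be an ideal, $x=0$ and $\rho=1$. The function $H(k)=\dim S_{\le k}/I_{\le k}$ is the Hilbert function of the quotient by the homogenization of $I$. By the Gr\"obner basis bound and inclusion--exclusion, it agrees with the Hilbert polynomial for $k\ge\poly(d)$. Interpolation shows that this polynomial has coefficients of size $\poly(d)$. Comparing them, from the top degree down, with those of $\sum_{i\le\nu}\binom{k+a_i-i+1}{a_i}$ bounds successively the number of $a_i$ equal to $n,n-1,\dots,0$. Hence $\nu\le\poly(d)$, and we can fix $m\le\poly(d)$ with $H(k+1)=H(k)^{\langle k\rangle}$ for all $k\ge m$.

Give $z_i$ the weight $w_i=(m+2)^{i-1}$. Then the $b=\binom{m+1+n}n$ monomials of degree at most $m+1$ have distinct weights. For $k\in\{m,m+1\}$, let $\gamma_J$ be the Pl\"ucker coordinates of $I_{\le k}$, indexed by sets $J$ of monomials, and let $w(J)$ be the total weight of $J$. The substitution $z_i\mapsto e^{-\tau w_i}z_i$ multiplies $\gamma_J$ by $e^{-\tau w(J)}$. The function
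\[
 \tau\longmapsto\max_J\bigl(\log\abs{\gamma_J}-\tau w(J)\bigr)
\]
is convex and piecewise linear. Its slopes are integers of size $\poly(d)$, so it has $\poly(d)$ breakpoints. Choose $\tau$ with $\log(4n)\le\tau\le\poly(d)$, at distance at least $\log(4b)$ from the breakpoints for both values of $k$. Make this substitution, and let $J_k$ attain the maximum.

Exchanging one monomial of $J_k$ changes the slope by at least $1$. It therefore lowers the modulus of the Pl\"ucker coordinate by a factor of at least $4b$. By Cramer's rule, $I_{\le k}$ now has a basis
\[
 z^\alpha-t_\alpha\quad(z^\alpha\in J_k),\qquad\norm{t_\alpha}_1\le\tfrac14,
\]
where $t_\alpha$ involves no monomial of $J_k$, and $\norm\cdot_1$ is the sum of the moduli of the coefficients. Let $p_\alpha$ denote this basis for $k=m$.

In any element of $I_{\le m+1}$, the part outside $J_{m+1}$ has at most $1/4$ of the $\norm\cdot_1$ norm of the part inside. Applying this to $p_\alpha$ and $z_ip_\alpha$ shows that $J_{m+1}$ contains $J_m$ and each $z_iJ_m$. Let $U_k$ be the set of products of an element of $J_m$ and a monomial of degree at most $k-m$. Then $U_m$ omits $H(m)$ monomials of $S_{\le m}$, and $U_{m+1}$ omits at least $H(m+1)=H(m)^{\langle m\rangle}$ monomials of $S_{\le m+1}$. After homogenizing, the theorems of Macaulay and Gotzmann show that $U_k$ omits exactly $H(k)$ monomials of $S_{\le k}$, for each $k\ge m$.

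Given $f\in S_{\le k}$, repeatedly replace each monomial $z^\beta z^\alpha\in U_k$ by $z^\beta t_\alpha$. The process converges geometrically, and gives
\[
 f=\sum g_\alpha p_\alpha+f^\circ,\qquad\sum\norm{g_\alpha}_1\le\tfrac43\norm f_1,
\]
with $f^\circ$ in the span of the omitted monomials. This span maps onto $S_{\le k}/I_{\le k}$ and has the same dimension. Hence $f^\circ=0$ whenever $f\in I$.

In the scaled variables, the original unit ball contains the closed polydisc of radius $2$. So a bounded $f\in I\OO(B_1)$ satisfies $\norm f_1\le2^n\sup\abs f$, and it is a $\norm\cdot_1$-limit of polynomials in $I$. Montel's theorem extends the representation to $f$, on the unit polydisc. Undoing the scaling, and expressing the $p_\alpha$ through the columns of $D$, costs a factor $2^{\poly(d)}$ in the radius and in the bound.

For a module, apply this to $\iota f$ and $I_M$ from \eqref{eq:encode}, and keep the terms of degree $r-1$ in $(a,b)$. For general $x$ and $\rho$, apply the result to the module $\{p(x+\rho z):p\in M\}$. This substitution and its inverse have norm at most $(2/\rho)^{\poly(r,d)}$ on $S^r_{\le m}$.
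\end{proof}

\begin{lemma}[Division on a ball]\label{lem:ball}
Let $I$ be an ideal generated in degree at most $d$, and let $D$ be as in Lemma~\ref{lem:local}. If $0<\eta\le1/2$ and $f\in I\OO(B_1)$ is bounded, then $f=Dg$ on $B_{1-\eta}$, with $g$ holomorphic and $\sup\abs g\le\eta^{-\poly(d)}\sup\abs f$.
\end{lemma}
\begin{proof}
Assume $\sup\abs f\le1$. Put $D_0=D$, and for $1\le j\le n$ let $D_j$ be the matrix that Lemma~\ref{lem:local} associates with the module $\ker D_{j-1}$. By the degree bounds, all these matrices have size and degree $\poly(d)$, and one exponent $N\le\poly(d)$ serves for all of them. Set $\rho_j=2^{-(N+1)(j+1)}\eta/4$.

Take a smooth partition of unity $\{\chi_\alpha\}$ on $\Omega=B_{1-\eta/2}$ with bounded overlap, where $\chi_\alpha$ is supported in $B(x_\alpha,\rho_n/4)$, this ball meets $\Omega$, and $\abs{\nabla\chi_\alpha}\le C/\rho_n$. For $0\le j\le n$ and all tuples of indices whose supports have a common point, we construct holomorphic vectors $c^j_{\alpha_0\dots\alpha_j}$ on $B(x_{\alpha_0},\rho_j)$, bounded by $\eta^{-\poly(d)}$, such that
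\[
 D_0c^0_\alpha=f,\qquad
 D_jc^j_{\alpha_0\dots\alpha_j}=\sum_{i=0}^j(-1)^ic^{j-1}_{\alpha_0\dots\widehat{\alpha_i}\dots\alpha_j}\quad(j\ge1).
\]
For $j=0$, apply Lemma~\ref{lem:local} on $B(x_\alpha,\eta/4)$. For $j\ge1$, the right-hand side is defined on $B(x_{\alpha_0},\rho_{j-1}/2)$. The previous equations show that $D_{j-1}$ annihilates it, so Lemma~\ref{lem:local} applies again.

On $\Omega$, define
\[
 \omega_j=\sum c^j_{\alpha_0\dots\alpha_j}\,\chi_{\alpha_0}\,\bar\partial\chi_{\alpha_1}\wedge\dots\wedge\bar\partial\chi_{\alpha_j}.
\]
From $\sum\chi_\alpha=1$ and $\sum\bar\partial\chi_\alpha=0$ we get $D_0\omega_0=f$ and $\bar\partial\omega_j=D_{j+1}\omega_{j+1}$ for $j<n$. Also $\bar\partial\omega_n=0$, by degree. Since $D_jD_{j+1}=0$, we can solve in turn
\[
 \bar\partial u_n=\omega_n,\qquad\bar\partial u_j=\omega_j-D_{j+1}u_{j+1}\quad(j=n-1,\dots,1),
\]
with $L^2$ norms at most $\eta^{-\poly(d)}$. Then $g=\omega_0-D_1u_1$ is holomorphic and $Dg=f$. The mean value inequality bounds $g$ on $B_{1-\eta}$.
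\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
There are $m,N\le\poly(d)$ with the following property. Let $I$ be an ideal generated in degree at most $d$, let $K\ge2$ be an integer, and let $f\in I\OO(B_\rho)$ with $\rho>\sqrt K$. Then there is $h\in I_{\le K+m}$ such that
\[
 h_{\le K}=f_{\le K},\qquad\norm{h-f_{\le K}}\le K^N\max_{\abs z=\sqrt K}\abs f_* .
\]
\end{lemma}
\begin{proof}
Let $\mu=\max_{\abs z=\sqrt K}\abs f$. Apply Lemma~\ref{lem:ball} to $f(\sqrt Kz)$ and the correspondingly dilated ideal, with $\eta=1/K$. Since $(1-1/K)^{-K}\le4$, the Taylor terms $g_0,\dots,g_K$ are bounded by $K^{\poly(d)}\mu$ on the unit ball. Define $h$ by $h(\sqrt Kz)=D(z)g_{\le K}(z)$. Then $h\in I_{\le K+m}$ and $h_{\le K}=f_{\le K}$. Each $h_j$ is bounded by $K^{\poly(d)}\mu$ on $\abs z=\sqrt K$. For $K<j\le K+m$ we have $j!K^{-j}\le K^{\poly(d)}e^{-K}$, so \eqref{eq:sphere} gives $\norm{h_j}\le K^{\poly(d)}\mu e^{-K/2}$.
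\end{proof}

The factor $K^N$ is exponential in a power of $d$. Lemma~\ref{lem:trunc} is therefore useful only on spheres where $\abs f_*$ is exponentially small, and we have to find such spheres.

\section{Cylindrical points}
Let $I^x=\{p(x+z):p\in I\}$. It is generated in the same degrees as $I$, and $W_xP_I=P_{I^x}W_x$. For a unit vector $u$, let $\pi_uz=z-\ip zu u$. Given an integer $K$, we call $x$ a \emph{$K$-cylindrical point} of $I$ if there is a unit vector $u$ such that
\begin{equation}\label{eq:cyl}
 \dist\bigl(p\circ\pi_u,\;I^x_{\le2K^2}\bigr)\le K^{-3n}\norm{p\circ\pi_u}\qquad\text{for all }p\in I^x_{\le K}.
\end{equation}
In words, if we restrict an element of low degree to a hyperplane through $x$, and extend it as a constant in the normal direction, we almost stay in the ideal. To find such points, we need to continue algebraic functions from an interval to a disc.

\begin{lemma}\label{lem:extend}
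Let $\phi_1,\dots,\phi_\nu$ be real semialgebraic functions of complexity at most $\Delta$ on an interval of length $\ell$. There is a subinterval of length at least $\ell/\poly(\nu,\Delta)$ from which each $\phi_i$ extends holomorphically to the disc having that subinterval as a diameter. The extension is bounded by $C\sup\abs{\phi_i}$ whenever this supremum is finite.
\end{lemma}
\begin{proof}
Each $\phi_i$ is analytic outside $\poly(\Delta)$ points, and its graph lies on a plane algebraic curve of degree $\poly(\Delta)$. Pass to a closed subinterval on which all $\phi_i$ are analytic. Discard the constant functions, and scale the others so that $\abs{\phi_i}\le1$. Each satisfies an irreducible equation $F_i(s,\phi_i(s))=0$ of degree $\poly(\Delta)$. The leading coefficient and the discriminant of $F_i$ in its second variable are nonzero polynomials in $s$, and so are $F_i(s,2)$ and $F_i(s,3)$. Together they have $\poly(\nu,\Delta)$ zeros. Choose a subinterval of length $\ell/\poly(\nu,\Delta)$ or more that avoids the real parts of these zeros. On the corresponding disc, each $\phi_i$ continues holomorphically and omits the values $2$ and $3$. By Schottky's theorem, it is bounded by an absolute constant on the concentric disc of half the radius.
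\end{proof}

\begin{lemma}[Cylindrical shells]\label{lem:shell}
There is a constant $c$, depending only on $n$, with the following property. Let $I$ be generated in degree at most $d$, where $d\ge2$, and let $K\ge d^c$ and $R\ge K^c$. Then there is an integer $s_*$ such that the shell $\{x:\abs{\abs x-s_*}\le\sqrt R\}$ lies in $\{R\le\abs x\le2R\}$ and consists of $K$-cylindrical points.
\end{lemma}
\begin{proof}
The bounds $\poly(K)$ below do not depend on $R$. We take $c$ large enough for the finitely many comparisons between them and powers of $R$.

\emph{Step 1: a curve of exceptional points.}
Write polynomials as vectors in the orthonormal basis $z^\alpha/\sqrt{\alpha!}$. Let $E(x,u)$ be the matrix with columns $p_a(x+\pi_uz)$, where the $p_a$ form a basis of $I_{\le K}$. Let $\Pi(x)$ be the orthogonal projection onto $I^x_{\le2K^2}$. Condition \eqref{eq:cyl} says that
\[
 E(x,u)^*\bigl(K^{-6n}-1+\Pi(x)\bigr)E(x,u)
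\]
is positive semidefinite. The matrices have size $\poly(K)$. Their entries are rational functions of degree $\poly(K)$ in the $4n$ real coordinates of $x$ and $u$. Semidefiniteness is a sign condition on the coefficients of the characteristic polynomial. So the set $Z$ of points that are not $K$-cylindrical has complexity $\poly(K)$, and so does $\{\abs x:x\in Z\}$.

Consequently $[R,2R]$ contains an interval of length at least $R/\poly(K)$ that is either disjoint from the latter set or contained in it. In the first case we are done. In the second case, choose $x(s)\in Z$ with $\abs{x(s)}=s$ for each $s$ in the interval. We choose its $2n$ real coordinates one at a time, each as the midpoint of the first connected component of its set of admissible values. This is a first-order definition with at most $C$ variables, so $x(s)$ has complexity $\poly(K)$. We shall find a $K$-cylindrical point on this curve, which is a contradiction.

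\emph{Step 2: straightening the curve.}
By Lemma~\ref{lem:extend}, $x(s)$ is holomorphic and bounded by $CR$ on a disc of radius at least $R/\poly(K)$, with real centre $s_1$. Since $\abs{x(s)}=s$ for real $s$, the speed $v=\abs{x'(s_1)}$ is at least $1$. Fix $u=x'(s_1)/v$. Cauchy's estimate for $x''$ gives
\begin{equation}\label{eq:straight}
 \abs{x'(s)-vu}\le\poly(K)R^{-2/3}\qquad\text{for }\abs{s-s_1}\le R^{1/3}.
\end{equation}

Put $E(s)=E(x(s),u)$, which is holomorphic in $s$. For real $s$, consider its pseudoinverse $E(s)^+$ and the orthogonal projection $Y(s)=E(s)E(s)^+$. Both have complexity $\poly(K)$, because the rank and the pseudoinverse of $E$ can be computed from the characteristic polynomial of $EE^*$. The entries of $Y(s)$ are bounded by $1$. Apply Lemma~\ref{lem:extend} to $E^+$ and $Y$ on $[s_1-R^{1/3},s_1+R^{1/3}]$. We obtain a disc $\mathcal D$ with real centre $s_0$ and radius $\ell\ge R^{1/3}/\poly(K)$, on which both extend holomorphically and $\norm{Y(s)}\le\poly(K)$. The identity $Y=EE^+$ persists for the extensions. We claim that $x_0=x(s_0)$ satisfies \eqref{eq:cyl}.

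\emph{Step 3: transport along the curve.}
Use unitary coordinates $z=(z',t)$ with $t=\ip zu$, and write $x(s)-x_0=(\psi(s),\tau(s))$. By \eqref{eq:straight}, on $\mathcal D$ we have $\abs\psi\le K^{-1/2}$ and $\abs{\tau'-v}\le1/2$. Hence $\tau$ has a holomorphic inverse $s(t)$ on $\abs t<\ell/2$.

Let $q=p\circ\pi_u$ with $p\in I^{x_0}_{\le K}$ and $\norm q=1$. Then $q_s=Y(s)q$ is a polynomial in $z'$ of degree at most $K$, and $q_{s_0}=q$. Moreover,
\[
 q_s(z')=\sum_ac_a(s)\,p_a\bigl(x(s)+(z',0)\bigr),
\]
where $(c_a(s))=E(s)^+q$ is holomorphic. Define
\[
 g(z',t)=q_{s(t)}\bigl(z'-\psi(s(t))\bigr)=\sum_ac_a(s(t))\,p_a\bigl(x_0+(z',t)\bigr).
\]
Thus $g\in I^{x_0}\OO(B_{\ell/2})$ and $g(\cdot,0)=q$. On polynomials of degree at most $K$, translation by $\psi$ has norm at most $e^{\abs\psi\sqrt K}\le e$. So $\norm{g(\cdot,t)}\le\Lambda$ for all $\abs t<\ell/2$, where $\Lambda\le\poly(K)$ and the norm is that of the Fock space in $z'$. Cauchy's inequalities in $t$ give
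\[
 \norm{g_{\le K^2}-q}^2\le\Lambda^2\sum_{j=1}^{K^2}j!\,(2/\ell)^{2j}\le\tfrac14K^{-6n},
\]
since $\ell$ can be made larger than any fixed power of $K$.

By the first inequality of \eqref{eq:tail} in the variables $z'$, we have $\abs g\le2\Lambda K^K$ on the sphere $\abs z=K$. Lemma~\ref{lem:trunc}, with $K^2$ in place of $K$, gives $h\in I^{x_0}_{\le K^2+m}$ with
\[
 \norm{h-g_{\le K^2}}\le2\Lambda K^{2N+K}e^{-K^2/2}\le\tfrac12K^{-3n}.
\]
Here we use that $K\ge d^c$ is large and exceeds $m$ and $N$. Therefore $\dist(q,I^{x_0}_{\le2K^2})\le K^{-3n}$, as claimed.
\end{proof}

\section{Localization}\label{sec:loc}
\begin{proof}[Proof of Theorem~\ref{thm:loc}]
We use induction on $n\ge1$; the case $n=1$ will need no induction hypothesis. Assume $d\ge2$. We choose an integer $K\le\poly(d)$ as a sufficiently large power of $d$, and then $R$ as a sufficiently large power of $K$. Let $m,N\le K/4$ serve in Lemma~\ref{lem:trunc} for both $n$ and $n-1$ variables.

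\emph{Step 1: hyperplane sections.}
Let $J$ be an ideal in $n-1$ variables, generated in degree at most $d$. We claim that there is $q\in J_{\le K/2}$ with $\norm q\le2$ and
\begin{equation}\label{eq:slice}
 \abs{f(0)-\ip fq}\le\tfrac18\max_{\abs z\le\sqrt K}\abs f_*\qquad\text{for all }f\in J\OO(\CC^{n-1}).
\end{equation}
Here $\ip fq$ means $\ip{f_{\le K}}q$. If $n=1$, then $J$ is $0$ or $\CC$, and we take $q=0$ or $q=1$.

Otherwise let $\kappa=P_J1$. By induction, $\abs\kappa_*(z)\le e^{1-\abs z/L'}$ with $L'\le\poly(d)$. Put $K_1=\lfloor K/4\rfloor$. Lemma~\ref{lem:trunc} and \eqref{eq:jets} give $q\in J_{\le K_1+m}$ with
\begin{equation}\label{eq:kappa}
 \norm{q-\kappa}\le K^Ne^{1-\sqrt{K_1}/L'}+\sum_{j>K_1}j^ne^{1-\sqrt j/L'}\le e^{-K^{1/4}} .
\end{equation}
Given $f$, the same two results provide $p\in J$ with $p_{\le K}=f_{\le K}$ and $\norm p\le(K^n+K^N)\max_{\abs z\le\sqrt K}\abs f_*$. Then
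\[
 f(0)-\ip fq=p(0)-\ip pq=\ip p{\kappa-q},
\]
and \eqref{eq:slice} follows.

\emph{Step 2: cylindrical points.}
Fix $y$ and set $F(x)=\abs{\ip{P_Ie_y}{e_x}}$, so that $F\le1$. For given $x$, let $f=W_xP_Ie_y$. Then $f\in I^x\OO(\CC^n)$, $\norm f\le1$, and
\begin{equation}\label{eq:test}
 \abs f_*(z)=F(x+z),\qquad\abs{\ip fh}=\abs h_*(y-x)\quad\text{for all }h\in I^x .
\end{equation}
Suppose that $x$ is $K$-cylindrical with direction $u$. Apply Step~1 to the restriction $J$ of $I^x$ to $u^\perp$, and regard $q$ as constant along $u$. The degree bound for ideal membership shows that $q=p\circ\pi_u$ for some $p\in I^x_{\le K}$. So there is $h\in I^x_{\le2K^2}$ with $\norm{h-q}\le2K^{-3n}$, and in particular $\norm h\le3$. By \eqref{eq:jets},
\[
 \abs{\ip f{h-q}}\le2K^{-3n}(2K^2)^n\sup_{B(x,2K)}F\le\tfrac18\sup_{B(x,2K)}F .
\]
Also $\ip fq=\ip{f|_{u^\perp}}q$. Combining \eqref{eq:slice}, \eqref{eq:test} and \eqref{eq:tail}, we find
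\begin{equation}\label{eq:good}
 F(x)\le\tfrac14\sup_{B(x,2K)}F+3e^{-\abs{x-y}^2/8}
\end{equation}
for every $K$-cylindrical $x$ with $\abs{x-y}\ge3K$.

\emph{Step 3: arbitrary points.}
Now let $x$ be any point with $\abs{x-y}\ge8R$, and keep the notation of \eqref{eq:test}. Put
\[
 \mu=\sup_{B(x,3R)}F,\qquad\zeta=e^{-\abs{x-y}^2/16}\le e^{-4R^2}.
\]
Lemma~\ref{lem:shell}, applied to $I^x$, gives a shell of $K$-cylindrical points of $I$ centred at $x$, with integer radius $s\in[R,2R]$ and half-width $\sqrt R$. On this shell the last term of \eqref{eq:good} is at most $3\zeta$. Starting from the middle sphere, we can iterate \eqref{eq:good} $\nu=\lfloor\sqrt R/(2K)\rfloor$ times. This gives
\[
 \max_{\abs z=s}\abs f_*\le4^{-\nu}\mu+4\zeta .
\]
By Lemma~\ref{lem:trunc}, there is $h\in I^x$ of degree at most $s^2+m\le5R^2$ with
\begin{equation}\label{eq:absorb}
 \norm{h-f_{\le s^2}}\le(2R)^{2N}\bigl(4^{-\nu}\mu+4\zeta\bigr)\le\frac{\mu}{16(5R^2)^n}+\frac{\zeta^{1/2}}2 .
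\end{equation}
The second inequality holds because $N\le K$ and $R$ is a large power of $K$. This is where the exponential division constant is absorbed.

In particular $\norm h\le2$, so $\abs{\ip fh}\le2\zeta^2$ by \eqref{eq:test} and \eqref{eq:tail}. The norm of $f_{\le5R^2}$ is at most $1$, and it is also at most $(5R^2)^n\mu$ by \eqref{eq:jets}. Hence
\[
 F(x)^2\le\norm{f_{\le s^2}}^2=\ip fh-\ip f{h-f_{\le s^2}}\le2\zeta^2+\frac{\mu^2}{16}+\frac{\zeta^{1/2}}2\le\frac{\mu^2}{16}+\zeta^{1/2}.
\]
We have proved that
\begin{equation}\label{eq:all}
 F(x)\le\tfrac14\sup_{B(x,3R)}F+e^{-\abs{x-y}^2/64}\qquad\text{whenever }\abs{x-y}\ge8R .
\end{equation}

\emph{Step 4: comparison.}
Let $L=8R\le\poly(d)$ and $\Phi(x)=e^{1-\abs{x-y}/L}$. If $\abs{x-y}\le L$, then $F(x)\le1\le\Phi(x)$. Otherwise, we have $\sup_{B(x,3R)}\Phi\le2\Phi(x)$ and $e^{-\abs{x-y}^2/64}\le\Phi(x)/2$. So \eqref{eq:all} gives
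\[
 \sup\,(F-\Phi)_+\le\tfrac14\sup\,(F-\Phi)_+ .
\]
This supremum is finite, and therefore $F\le\Phi$.
\end{proof}

With the theorem established, \eqref{eq:kappa} holds in $n$ variables for all large $K$, so $P_I1$ is a limit of elements of $I$. Apply this to $I^y$, and note that $W_y^{-1}I^y=e_yI$ lies in the closure of $I$. It follows that every $P_Ie_y$ lies in that closure. Thus $P_I$ is the projection onto the closure of $I$, as announced.

\section{Conditioning}\label{sec:cond}
\begin{corollary}\label{cor:deriv}
If $M\subseteq S^r$ is generated in degree at most $d$, there is $\beta\le\poly(r,d)$ such that
\[
 \sum_{i=1}^n\dist(\partial_if,M)^2\le\beta^2\norm f^2\qquad\text{for all }f\in M .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:encode}, it suffices to treat an ideal $I$. Extend $P_I$ by zero to the Gaussian $L^2$ space, and let $\Pi$ be the projection of that space onto $\mathcal F$. With the Gaussian weights absorbed, the integral kernel of $[\bar z_i,P_I]$ has modulus $\abs{x_i-y_i}\,\abs{\ip{P_Ie_y}{e_x}}$. By Theorem~\ref{thm:loc} and the Schur test, this commutator has norm at most
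\[
 \pi^{-n}\int_{\CC^n}\abs z\,e^{1-\abs z/L}\le CL^{2n+1}.
\]
For $f\in I$ we have $\partial_if=\Pi(\bar z_if)$, so $(1-P_I)\partial_if=\Pi[\bar z_i,P_I]f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:deriv} says that the column of the operators $Q\partial_iP$ has norm at most $\beta$. By \eqref{eq:T} and $\partial_iz_j=z_j\partial_i+\delta_{ij}$,
\begin{equation}\label{eq:comm}
 T_i^{(k)*}T_j^{(k)}-T_j^{(k-1)}T_i^{(k-1)*}
 =\frac1{k+1}\,Q\Bigl(\delta_{ij}-\frac{z_j\partial_i}k-\partial_iPz_j\Bigr)\Big|_{Q_k}.
\end{equation}
Since $z_j\partial_i$ has norm at most $k$ in degree $k$, the right-hand side has norm at most $(2+\beta^2)/(k+1)$. This proves Part~\ref{it:comm}.

For $v\in Q_k^n$, the same commutation rule and Euler's identity give
\[
 k\norm{G_kv}^2=\sum_{i<j}\norm{\partial_iv_j-\partial_jv_i}^2=(k+1)\norm v^2-\Bigl\lVert\sum_iz_iv_i\Bigr\rVert^2 .
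\]
Suppose that $k\ge d$ and $v\perp\ker G_k$. Then $\ip{\sum z_iv_i}q=\ip v{\nabla q}=0$ for all $q\in Q_{k+1}$. Thus $\sum z_iv_i=\sum Pz_iQv_i$, which has norm at most $\beta\norm v$. Every nonzero singular value therefore satisfies
\[
 1+\frac{1-\beta^2}k\le\sigma^2\le1+\frac1k .\qedhere
\]
\end{proof}

For $k\ge2L$, the nonzero singular values of $G_k$ lie in $[\sqrt{1/2},\sqrt{3/2}]$, so their ratios are less than $2$. The rank decision in a duality step can then be made with a threshold that does not depend on $A$.

\begin{corollary}
Let $k\ge\max(d,2L)$, with $L$ as in Theorem~\ref{thm:main}. Form $\widetilde G_k$ from approximations of the $T_i^{(k-1)}$ with errors of norm at most $\delta\le1/\sqrt{32n}$. Then the right singular vectors of $\widetilde G_k$ with singular value below $1/3$, null vectors included, span a space of dimension exactly $\dim Q_{k+1}$. Every unit vector of this space is within $4\sqrt n\,\delta$ of $\ker G_k$.
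\end{corollary}
\begin{proof}
We have $\norm{\widetilde G_k-G_k}\le\sqrt{2n}\,\delta\le1/4$. So the zero singular values move to at most $\sqrt{2n}\,\delta$, and the others stay above $\sqrt{1/2}-1/4>1/3$. A unit vector $v$ in the stated space has $\norm{G_kv}\le2\sqrt{2n}\,\delta$. Divide by the lower bound $\sqrt{1/2}$ for the nonzero singular values.
\end{proof}

\section{Lower bounds}\label{sec:examples}
We finally show that $L$ has to grow with $r$, and that the exponent has to grow with $n$.

Consider a family of modules depending on $\tau$, generated in degree at most $d\le k$. Suppose that $M_k$ and $M_{k+1}$ converge, as $\tau\to\infty$, to subspaces $U_k$ and $U_{k+1}$. Suppose also that a unit vector $f\in U_{k+1}$ has all its derivatives orthogonal to $U_k$. Choose $f_\tau\in M_{k+1}$ tending to $f$, and put $v_\tau=(Q\partial_if_\tau)_i$. For $q\in Q_{k+1}$ we have
\[
 \ip{v_\tau}{\nabla q}=(k+1)\ip{f_\tau}q=0,
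\]
so $v_\tau\perp\ker G_k$. On the other hand, $v_\tau\to\nabla f\ne0$ and $G_kv_\tau\to0$. The smallest nonzero singular value of $G_k$ thus tends to zero, and Part~\ref{it:gap} of Theorem~\ref{thm:main} forces $L\ge k$.

Moreover, $\norm{\partial_if}^2\ge(k+1)/n$ for some $i$, and then \eqref{eq:comm} shows that Part~\ref{it:comm} alone forces $L\ge k/n-1$.

\begin{example}
Let $n=2$, $r\ge2$ and $A=z_1I-\tau z_2J$, where $J$ is an $r\times r$ nilpotent Jordan block. Then
\[
 Q_k=\{(z_2I+\tau z_1J^*)^k\xi:\xi\in\CC^r\}.
\]
Let $\xi_0$ be a unit vector in $\ker J^*$. For $k\ge r-1$, the space $Q_k$ tends to the span of the $z_1^jz_2^{k-j}\xi_0$ with $0\le j<r$. The argument above applies with $k=r-1$ and $f=z_1^r\xi_0/\sqrt{r!}$. So, even for pencils, the duality step in degree $r-1$ can be arbitrarily ill conditioned.
\end{example}

\begin{example}
Let $I$ be a homogeneous ideal generated in degree at most $d$, and suppose that one of its initial ideals has a minimal generator $z^\alpha$ of degree $k+1>d$. Under a suitable diagonal scaling of the variables, $I_k$ and $I_{k+1}$ tend to the corresponding parts of the initial ideal. The argument applies with $f=z^\alpha/\sqrt{\alpha!}$. Thus $L+1$ bounds the degrees above $d$ in all reduced Gr\"obner bases of $I$.

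In generic coordinates, the largest degree in the reverse lexicographic Gr\"obner basis equals the regularity \cite{BayS87}. There are homogeneous ideals in $O(\nu)$ variables, generated in degree at most $e+2$, whose regularity is at least $e^{2^{\nu-1}}$, for every integer $e\ge2$ \cite{MayM82,BayS88}. Letting $e\to\infty$ shows that $c_n\ge2^{\gamma n}$ for some absolute $\gamma>0$ and all large $n$. This holds for either part of Theorem~\ref{thm:main}.
\end{example}

For each fixed $n$, the optimal $L$ in Theorem~\ref{thm:main} therefore lies between two positive powers of the problem size. We have not determined the optimal exponent $c_n$.

\end{document}
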